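# ON THE TRADE-OFF BETWEEN MODULE COUNT AND SENSITIVITY FOR TORUS KINEMATIC MAPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Topology counts the continuous modules needed to invert a kinematic map, and the Jacobian bounds their sensitivity from below. Both can be favorable while every inverse with few modules is exponentially sensitive. We study surjective homomorphisms $p_A:\mathbb T^d\to\mathbb T^r$. For every module count $m$ between the topological minimum and $r+1$, we determine the least Lipschitz constant of an $m$-module inverse, up to a factor polynomial in $d$, $\|A\|$, and $\|A^\dagger\|$. The answer is an explicit function of the number of fiber components and the lengths of closed self-motions. The lower bound covers arbitrary nonlinear modules with up to a quarter turn of error in each task coordinate. An exact construction matches it. As an application, a chain with one redundant joint has a global section and singular values in $[1,3]$, yet its optimal sensitivity is $2^{r/m}$ up to polynomial factors. Polynomial sensitivity therefore requires $\Omega(r/\log r)$ modules where topology requires one.

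## 1 INTRODUCTION

A learned inverse must be reasonably insensitive to its input. A continuous solution is of little use if a change in the hundredth binary digit of the target sends a joint through a full turn. Two causes of such behavior are familiar. A topological obstruction forces a continuous predictor to cross a seam, and a small Jacobian singular value amplifies task perturbations. This paper quantifies a third cause, which can be present when the other two are absent.

Continuous inverse functions and repeatability are classical subjects in redundant kinematics (Baker and Wampler, 1988; Shamir and Yomdin, 1988). Sectional category counts the required domains (Schwarz, 1966; Pavešić, 2019), and related obstructions motivate ensembles of rotation regressors (Xiang and Li, 2020). Condition numbers for underdetermined equations describe local sensitivity (Dewaele and Vannieuwenhoven, 2023). Recent inverse-kinematics architectures impose Lipschitz bounds directly (Somerfield et al., 2026).

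Anonymous (2026) organizes kinematic learning around topology, conditioning, and statistical structure. Its Proposition 8 shows that a torus homomorphism needs one more inverse module than it has nonunit Smith factors. Its Section 4.3 observes that null-space motion can make a particular section irregular, and its Appendix H gives examples whose sensitivity grows with $\|A^{-1}\|$. These results do not decide whether a well-conditioned map always has *some* well-behaved inverse with few modules.

Questions of this kind belong to quantitative topology (Gromov, 1978). The closest precedents for our lower bound are waist inequalities (Gromov, 2003; Akopyan et al., 2016). In particular, Karasev (2013) shows that an $m$-coloring of a $d$-dimensional grid of side $N$ has a monochromatic component of size $\Omega_{d,m}(N^{d-m+1})$. For finite fibers, comparing such a component with its disjoint translates explains the exponent $m-1$ below. Redundant fibers do not split into separate sheets, and we use a different argument that treats both cases.

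We ask *how much sensitivity each additional inverse module can remove.* For torus homomorphisms we answer this up to polynomial factors in dimension and in the norms of the Jacobian and its pseudoinverse. The lower bound combines a cup-product obstruction with an averaged Jacobian estimate. The upper bound uses integer matrices and staggered cuts. We then exhibit two maps with the same dimensions, Smith factors, and singular values whose optimal inverse sensitivities differ exponentially.

## 2 WHICH COMPLEXITY FOR INVERSES OF BOUNDED SENSITIVITY?

Angles are measured in turns, so $\mathbb T=\mathbb R/\mathbb Z$. Each torus has its flat product metric and unit volume, and $\mathrm e(x)=\exp(2\pi\mathrm ix)$. Let $A\in\mathbb Z^{r\times d}$ have rank $r\ge1$, and put

$$p_A(\theta)=A\theta\bmod\mathbb Z^r,\qquad \chi=d+\|A\|+\|A^\dagger\|. \tag{1}$$

Matrix norms are operator norms, and $A^\dagger$ is the pseudoinverse. Exponents written as $O(1)$ are bounded by absolute constants. Since $\chi>2$, absolute multiplicative constants can be absorbed into $\chi^{O(1)}$.

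An *$(m,K)$-atlas of tolerance $\varepsilon$* is an open cover $U_1,\dots,U_m$ of $\mathbb T^r$ with maps $g_i:U_i\to\mathbb T^d$ satisfying two conditions. Every coordinate of $p_A(g_i(y))-y$ is within $\varepsilon$ of zero, and

$$\operatorname{dist}(g_i(y),g_i(y'))\le K\operatorname{dist}(y,y')\qquad\text{for all }y,y'\in U_i. \tag{2}$$

Domains may be disconnected, and the rule selecting a module is unrestricted. Condition (2) compares all pairs in a domain, as is appropriate when a module is the restriction of a Lipschitz network. It is stronger than a derivative bound on $U_i$.

Let $K_{m,\varepsilon}(A)$ be the infimum of the $K\ge1$ for which such an atlas exists. Let $B_0(p_A)$ be the least number of exact continuous modules when (2) is dropped.

### 2.1 SELF-MOTIONS

Every fiber is a translate of $G=\ker p_A$. Write

$$V=\ker A\subset\mathbb R^d,\qquad L=V\cap\mathbb Z^d,\qquad n=d-r.$$

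The identity component of $G$ is $V/L$. Vectors of $L$ describe closed self-motions, which leave the task value fixed. The successive minimum $\lambda_j=\lambda_j(L)$ is the least radius of a ball about zero containing $j$ independent vectors of $L$. Let $a_1\mid\cdots\mid a_r$ be the Smith factors of $A$, and put $a=\prod_j a_j$.

**Proposition 1 (Known facts used below).**

1. *$G\cong\prod_j\mathbb Z/a_j\times V/L$, and $B_0(p_A)=1+\#\{j:a_j>1\}$.*
2. *Every rank-$n$ Euclidean lattice has a basis whose $j$th vector has length at most $n$ times the $j$th successive minimum.*
3. *The dual lattice $L^*$ satisfies $\lambda_j(L)\lambda_{n+1-j}(L^*)\le n$.*

The first statement is Smith normal form together with Proposition 8 of Anonymous (2026). For the second see Cassels (1959, Chapter V). The third is due to Banaszczyk (1993).

For $m\ge B_0(p_A)$, define

$$N_A(T)=a\prod_{j=1}^n\max\{1,\lambda_j/T\},\qquad T_m(A)=\min\{T\ge1:N_A(T)\le T^{m-1}\}. \tag{3}$$

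Informally, $N_A(T)$ counts the solutions that remain distinct when self-motions of length $T$ are ignored. Solving (3) gives

$$T_m(A)=\max_{0\le k\le n}\big(a\,\lambda_{n-k+1}\cdots\lambda_n\big)^{1/(m-1+k)}. \tag{4}$$

If $m=1$, then $a=1$, and the term with $k=0$ is read as $1$.

**Theorem 2 (Module–sensitivity frontier).** *There is an absolute constant $C$ such that, for every integer matrix $A$ of full row rank, every $B_0(p_A)\le m\le r+1$, and every $0\le\varepsilon\le1/4$,*

$$\chi^{-C}\,T_m(A)\le K_{m,\varepsilon}(A)\le\chi^{C}\,T_m(A). \tag{5}$$

*The upper bound is achieved by exact modules that extend to all of $\mathbb T^r$ with the same Lipschitz bound.*

Sections 3 and 4 prove the two inequalities. Larger module counts need no separate treatment, because $r+1$ modules already achieve sensitivity $\chi^{O(1)}$.

Table 1: Module counts and sensitivity scales. All singular values lie in $[1,3]$. The chains are defined in Section 5.

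| Map | Fiber | $B_0$ | $T_m$ for $B_0\le m\le r+1$ |
|---|---|---|---|
| Coordinate projection | $\mathbb T^{d-r}$ | $1$ | $1$ |
| Product squaring | $2^r$ points | $r+1$ | $2$ |
| Doubling chain | one circle | $1$ | $\asymp2^{r/m}$ |
| Doubling chain, last joint locked | $2^r$ points | $2$ | $2^{r/(m-1)}$ |
| $k$ independent chains of length $r/k$ | $\mathbb T^k$ | $1$ | $\asymp2^{r/(m+k-1)}$ |

## 3 VOLUME CERTIFICATE FOR INVERSE ATLASES

We blend the modules into a random map that is invariant under a large finite subgroup $\Gamma\subset G$. A cup product forces this map to attain almost every value, and invariance makes it do so at least $|\Gamma|$ times. On the other hand, blending $m$ modules can stretch only $m-1$ directions substantially. Comparing volumes then bounds $|\Gamma|$. The cup-product step is Schwarz's (1966), and the averaging is in the style of expected-zero formulas (Edelman and Kostlan, 1995).

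**Lemma 3 (Slow equivariant phases).** *Let $\Gamma\subset\mathbb T^d$ be a finite subgroup and $\ell$ a prime. Let $\xi_1,\dots,\xi_d:\Gamma\to\mathbb T$ be homomorphisms with $\ell\xi_j(\gamma)=\gamma_j$. Let $\omega_1,\dots,\omega_m$ be a smooth $\Gamma$-invariant partition of unity with $|\nabla\omega_i|\le M$. Suppose that an invariant open neighborhood of each $\operatorname{supp}\omega_i$ carries smooth $\mathbb T$-valued functions $h_{i1},\dots,h_{id}$ with*

$$h_{ij}(\theta+\gamma)=h_{ij}(\theta)+\xi_j(\gamma),\qquad|\nabla h_{ij}|\le\eta.$$

*Then, with $b=3\ell m^{3/2}$,*

$$|\Gamma|\le(1+b\eta)^d\,(1+bdM)^{m-1}. \tag{6}$$

*Proof.* Take independent standard complex Gaussians $z_{ij}$ and define smooth functions on $\mathbb T^d$ by

$$Z_j(\theta)=\sum_{i=1}^m z_{ij}\,\omega_i(\theta)\,\mathrm e(h_{ij}(\theta)).$$

On the open set $\Omega$ where no $Z_j$ vanishes, define $\Phi:\Omega\to\mathbb T^d$ by

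$$\Phi_j(\theta)=\theta_j-\frac{\ell}{2\pi}\arg Z_j(\theta).$$

We have $Z_j(\theta+\gamma)=\mathrm e(\xi_j(\gamma))Z_j(\theta)$. Hence $\Omega$ and $\Phi$ are $\Gamma$-invariant.

*Step 1: a solution for every value.* Fix $c\in\mathbb T^d$, and let

$$O_j=\{\theta:Z_j(\theta)^\ell\,\mathrm e(c_j-\theta_j)\notin[0,\infty)\}.$$

On this open set $Z_j$ is nonzero, and the displayed product takes values in a contractible subset of $\mathbb C\setminus\{0\}$. The winding classes therefore satisfy $[\theta_j]=\ell[Z_j]$ in $H^1(O_j;\mathbb Z)$. Thus the $j$th generator of $H^1(\mathbb T^d;\mathbb F_\ell)$ restricts to zero on $O_j$.

If the $O_j$ covered the torus, the relative cup product would make the product of the $d$ generators zero. That product is nonzero. Consequently some $\theta$ satisfies

$$Z_j(\theta)^\ell\,\mathrm e(c_j-\theta_j)\in[0,\infty)\qquad\text{for all }j. \tag{7}$$

*Step 2: almost every value is attained in $\Omega$.* Fix a nonempty $J\subset\{1,\dots,d\}$. For each $\theta$, the linear map $z\mapsto(Z_j(\theta))_{j\in J}$ is onto $\mathbb C^J$, because some $\omega_i(\theta)$ is positive. By parametric transversality, almost surely the set where exactly the functions indexed by $J$ vanish is empty or a smooth manifold of dimension $d-2|J|$.

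The functions $\Phi_j$ with $j\notin J$ are defined and smooth on that set. They map it into a torus of the larger dimension $d-|J|$, so its image has measure zero. A solution of (7) in that set has $\Phi_j(\theta)=c_j$ for every $j\notin J$. Hence, for almost every $c$, all solutions of (7) lie in $\Omega$.

Almost every $c$ therefore has a preimage under $\Phi$, and by invariance it has at least $|\Gamma|$ of them. The area formula gives, almost surely,

$$|\Gamma|\le\int_\Omega|\det D\Phi|. \tag{8}$$

*Step 3: the expected Jacobian.* Fix $\theta$, which almost surely lies in $\Omega$. Put $\zeta_{ij}=z_{ij}\mathrm e(h_{ij}(\theta))$, omitting indices with $\theta\notin\operatorname{supp}\omega_i$. Row $j$ of $D\Phi$ is $\mathbf u_j-\alpha_j-\beta_j$, where $\mathbf u_j$ is the $j$th unit vector and

$$\alpha_j=\frac{\ell}{2\pi}\sum_i\operatorname{Im}\frac{\zeta_{ij}}{Z_j}\,\nabla\omega_i,\qquad \beta_j=\ell\sum_i\operatorname{Re}\frac{\zeta_{ij}}{Z_j}\,\omega_i\nabla h_{ij}.$$

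With $X_j=\sum_i|z_{ij}|/|Z_j|$, we have $|\alpha_j|\le\ell MX_j$ and $|\beta_j|\le\ell\eta X_j$.

Since $\sum_i\nabla\omega_i=0$, all the $\alpha_j$ lie in one subspace of dimension at most $m-1$. Expand the determinant by multilinearity. Terms containing $m$ or more of the $\alpha_j$ vanish, and Hadamard's inequality gives

$$|\det D\Phi|\le\sum_{|I|\le m-1}\ \prod_{j\in I}\ell MX_j\prod_{j\notin I}(1+\ell\eta X_j). \tag{9}$$

The $X_j$ are independent. Each $Z_j$ is a complex Gaussian of variance $\sum_i\omega_i^2\ge1/m$. For a standard complex Gaussian $z$, the variable $|z|^2$ is exponential with mean one, so $\mathbb E|z|^3<1.4$ and $\mathbb E|z|^{-3/2}<3.7$. Hölder's inequality yields

$$\mathbb EX_j\le m\,(1.4)^{1/3}\sqrt m\,(3.7)^{2/3}\le3m^{3/2}.$$

The expectation of (9) is therefore at most

$$(1+b\eta)^d\sum_{k=0}^{m-1}\binom dk(bM)^k\le(1+b\eta)^d(1+bdM)^{m-1}.$$

Taking expectations in (8) and applying Tonelli's theorem proves (6). □

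### 3.1 FROM LONG SELF-MOTIONS TO SLOW PHASES

Appendix A proves the following regularization step.

**Lemma 4 (Smooth exact modules).** *Suppose an $(m,K)$-atlas of tolerance $1/4$ exists, with $m\le r+1$ and $K\ge1$. Then there is a smooth partition of unity $w_1,\dots,w_m$ on $\mathbb T^r$, with a smooth exact section $s_i$ near each $\operatorname{supp}w_i$, such that $|\nabla w_i|,\|Ds_i\|\le\chi^{O(1)}K$.*

*Proof of the lower bound in Theorem 2.* Apply Lemma 4 and put

$$\omega_i=w_i\circ p_A,\qquad f_i(\theta)=\theta-s_i(p_A(\theta))\in G.$$

The $\omega_i$ are $G$-invariant, and $f_i(\theta+\gamma)=f_i(\theta)+\gamma$ for $\gamma\in G$. Both $|\nabla\omega_i|$ and $\|Df_i\|$ are bounded by some $M=\chi^{O(1)}K$. Let $T\ge1$ be a parameter.

*The subgroup.* A character $\xi:G\to\mathbb T$ restricts to $v\mapsto\langle\xi^0,v\rangle$ on $V/L$, with $\xi^0\in L^*$. Call $|\xi^0|$ its frequency. By Proposition 1, the character group has a decomposition

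$$\widehat G=F\oplus\bigoplus_{j=1}^n\mathbb Z\psi_j,\qquad|F|=a,\qquad|\psi_j^0|\le n^2/\lambda_j,$$

in which the characters in $F$ have frequency zero. Put $k_j=\lceil\lambda_j/T\rceil$, and let $\Gamma\subset G$ be the common kernel of the characters $k_j\psi_j$. Then $\widehat\Gamma=F\oplus\bigoplus_j\mathbb Z/k_j$, so

$$|\Gamma|=a\prod_jk_j\ge N_A(T). \tag{10}$$

Every character of $\Gamma$ extends to $G$ as an element of $F$ plus $\sum_jc_j\psi_j$, with $0\le c_j\le k_j-1<\lambda_j/T$. This extension has frequency at most $d^3/T$.

*The prime.* Every maximal minor of $A$ has absolute value at most $\|A\|^r$. Thus $a\le\|A\|^r$, and Cramer's rule gives $\lambda_j\le\sqrt d\,\|A\|^r$. It follows that $\log_2|\Gamma|\le\chi^{O(1)}$, uniformly in $T\ge1$. At most $\log_2|\Gamma|$ primes divide $|\Gamma|$, and the $k$th prime is $O(k^2)$. Hence some prime $\ell\le\chi^{O(1)}$ does not divide $|\Gamma|$.

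*The phases.* Multiplication by $\ell$ is invertible on $\widehat\Gamma$. We can therefore choose characters $\xi_j$ of $G$, of frequency at most $d^3/T$, with $\ell\xi_j(\gamma)=\gamma_j$ on $\Gamma$. The functions $h_{ij}=\xi_j\circ f_i$ satisfy the hypotheses of Lemma 3 with $\eta=Md^3/T$.

The constant $b$ in that lemma is at most $\chi^{O(1)}$ for every $T$. Choose $T=\chi^CK$, with $C$ large enough that

$$b\eta\le\frac1{2d},\qquad1+bdM\le\frac T2.$$

Equation (6) gives $|\Gamma|<2(T/2)^{m-1}$. If $m\ge2$, this implies $|\Gamma|\le T^{m-1}$. If $m=1$, the same conclusion holds because $|\Gamma|$ is an integer. By (10), $N_A(T)\le T^{m-1}$, and so $T_m(A)\le\chi^CK$. □

The tolerance also makes the lower bound robust to changes in the mechanism. Suppose a possibly nonlinear forward map is within $1/8$ of $p_A$ in every coordinate. Any atlas of tolerance $1/8$ for that map has tolerance $1/4$ for $p_A$, and obeys the same lower bound.

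## 4 AN ATLAS ATTAINING THE FRONTIER

Each additional module lets us cut one integer combination of the task angles. The next lemma, proved in Appendix B, spreads the work evenly among the cuts. For a cyclic group of order $N$ with $s$ generators, it gives the familiar diameter scale $N^{1/s}$ of circulant graphs; see Marklof and Strömbergsson (2013).

**Lemma 5 (Balanced generators).** *Let $B_0(p_A)-1\le s\le r$, and let $T\ge1$ satisfy $N_A(T)\le T^s$. There are $\gamma_1,\dots,\gamma_s\in G$ such that every element of $G$ has the form*

$$\sum_{k=1}^sc_k\gamma_k+(v\bmod L),\qquad c_k\in\mathbb Z,\quad v\in V,\quad|c_k|,|v|=O(d^4T).$$

*Proof of the upper bound in Theorem 2.* Take $s=m-1$ and $T=T_m(A)$. Let the columns of $X\in\mathbb R^{d\times s}$ represent the $\gamma_k$ in $[-1/2,1/2]^d$. Then $\|X\|\le d$, and $AX$ is an integer matrix.

Each column of $A^\dagger$ represents an element of $G$. Applying Lemma 5 to these columns gives

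$$A^\dagger=XP+Y+S,\qquad P\in\mathbb Z^{s\times r},\quad S\in\mathbb Z^{d\times r},\quad AY=0.$$

The norms of $P$ and $Y$ are at most $\chi^{O(1)}T$, and hence so is that of $S$. Multiplying by $A$ gives

$$I_r=(AX)P+AS. \tag{11}$$

We now use the standard staggering of cuts. Choose disjoint closed arcs $C_1,\dots,C_m\subset\mathbb T$ of length $1/(2m)$. Let $\phi_i:\mathbb T\to\mathbb R$ be a continuous real lift of the angle outside $C_i$, completed linearly across $C_i$. It is $2m$-Lipschitz. Applying $\phi_i$ coordinatewise, define

$$g_i(y)=Sy+X\phi_i(Py)\bmod\mathbb Z^d,\qquad U_i=\{y:(Py)_k\notin C_i\text{ for every }k\}. \tag{12}$$

Each $g_i$ is defined on the whole torus, with

$$\operatorname{Lip}(g_i)\le\|S\|+2m\|X\|\|P\|\le\chi^{O(1)}T.$$

The $m-1$ coordinates of $Py$ cannot meet all $m$ arcs, so the open sets $U_i$ cover $\mathbb T^r$. On $U_i$, the vector $\phi_i(Py)$ is a real lift of $Py$. Since $AX$ is integral, (11) gives $p_A(g_i(y))=y$. □

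For $m=r+1$, one may instead take $S=0$, $P=I_r$, and $X=A^\dagger$ in (12). This gives the bound $\chi^{O(1)}$ stated after Theorem 2.

## 5 WHAT TOPOLOGY AND CONDITIONING DO NOT DETERMINE

### 5.1 EQUAL INVARIANTS WITH EXPONENTIALLY DIFFERENT INVERSES

The *doubling chain* has joints $\theta_0,\dots,\theta_r$ and task coordinates

$$(A_r\theta)_j=\theta_j-2\theta_{j-1},\qquad1\le j\le r. \tag{13}$$

Each output is the phase mismatch across an ideal two-to-one transmission. The triangle inequality gives $|u|\le|A_r^\top u|\le3|u|$, so all singular values lie in $[1,3]$. Setting $\theta_0=0$ and solving forward gives an integer right inverse. Thus $a=1$ and $B_0=1$. The lattice $L$ is generated by $(1,2,\dots,2^r)$, and (4) gives $T_m\asymp2^{r/m}$.

Locking $\theta_r=0$ leaves a square matrix with determinant $\pm2^r$ and an $(r-1)$-minor equal to one. Its Smith factors are $1,\dots,1,2^r$. A product of $k$ chains of length $r/k$ has $k$ equal successive minima of order $2^{r/k}$. These observations give the last two rows of Table 1.

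**Corollary 6 (A separation at equal topology and conditioning).** *For every $r\ge2$ there are matrices $A,A'\in\{0,\pm1,\pm2\}^{r\times(3r+2)}$ with all Smith factors equal to one, $AA^\top=A'A'^\top$, and singular values in $[1,3]$, such that $p_{A'}$ has a $1$-Lipschitz global section, whereas*

$$\left|\log_2K_{m,\varepsilon}(A)-\frac rm\right|=O(\log r)\qquad(1\le m\le r+1,\ 0\le\varepsilon\le1/4). \tag{14}$$

*Equation (14) also holds for $A_r$.*

*Proof.* Pad $A_r$ with zero columns to obtain $A$. The added successive minima equal one, so $T_m$ is unchanged. Since $\chi=O(r)$, Theorem 2 gives (14) for both $A$ and $A_r$.

Let $E$ be the $r\times(r+1)$ difference matrix, $(E\theta)_j=\theta_j-\theta_{j-1}$, and put $A'=(I_r\ \ E\ \ E)$. Both Gram matrices are tridiagonal, with diagonal entries $5$ and adjacent entries $-2$. The map $y\mapsto(y,0,0)$ is the required section. □

Thus sensitivity polynomial in $r$ requires $\Omega(r/\log r)$ modules for the chain, and $\lceil r/\log_2r\rceil$ modules achieve it. No function of the dimensions, Smith factors, and singular values can estimate $K_{1,0}$ within a subexponential factor.

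There is also an architectural consequence. Consider $m$ networks of depth $D$, with sine/cosine inputs and outputs, $1$-Lipschitz activations, and layer norms at most two. Suppose that at every target of the chain, some network has all output-pair norms above $1/2$ and all task errors below $1/4$. On the set where a network meets these conditions, its decoded output is $O(2^D)$-Lipschitz. Hence $m(D+\log r)=\Omega(r)$, regardless of width.

### 5.2 THE LARGEST POSSIBLE GAP

Among uniformly well-conditioned maps with a global section, the exponent $r/m$ has the worst possible order.

**Corollary 7.** *If $B_0(p_A)=1$ and $1\le m\le r+1$, then $K_{m,0}(A)\le\chi^{O(1)}\|A\|^{r/m}$.*

*Proof.* The row lattice of $A$ is primitive, so its orthogonal lattice has the same covolume: $\det L=\sqrt{\det AA^\top}\le\|A\|^r$. For $1\le k\le n$, choose independent $v_1,\dots,v_k\in L^*$ with $|v_j|\le n/\lambda_{n+1-j}$. The Hodge star of $V$ takes $(\det L)\,v_1\wedge\cdots\wedge v_k$ to a nonzero element of $\bigwedge^{n-k}L$. This element has integer coordinates, and hence norm at least one. Therefore $\lambda_{n-k+1}\cdots\lambda_n\le n^k\|A\|^r$. Equation (4) gives $T_m\le d\|A\|^{r/m}$, and Theorem 2 applies. □

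## 6 CONCLUSION

For torus homomorphisms, Smith factors decide whether $m$ continuous inverse modules exist. Once they exist, their least sensitivity is governed by the balance $N_A(K)\approx K^{m-1}$, up to polynomial factors in $\chi$ applied to $K$. Long self-motions can therefore impose an exponential cost that neither sectional category nor the Jacobian spectrum detects.

The result concerns the all-pairs Lipschitz condition (2), and it is informative when $T_m$ exceeds the polynomial factors, which we have not optimized. It does not give a sample-complexity lower bound. Whether Cartesian maps of serial arms or constrained molecules exhibit the same trade-off remains open.

## A SMOOTHING AND CORRECTING APPROXIMATE MODULES

*Proof of Lemma 4.* Empty domains receive weight zero. Put $\delta=c/(K\sqrt d\,\|A\|)$, where $c>0$ is a small absolute constant. Note that $\|A\|\ge1$.

The real and imaginary parts of $\mathrm e(g_{ij})$ are $2\pi K$-Lipschitz on $U_i$, where $g_{ij}$ is coordinate $j$ of $g_i$. Extend each to the torus by McShane's formula and convolve with a narrow smooth kernel. This gives smooth $10K$-Lipschitz functions $F_{ij}:\mathbb T^r\to\mathbb C$ that are within $K\delta$ of $\mathrm e(g_{ij})$ on $U_i$.

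Let $U_i'$ be the open $3\delta$-neighborhood of $U_i$. For $y\in U_i'$, choose $y'\in U_i$ within $3\delta$ of $y$. Then

$$|F_{ij}(y)-\mathrm e(g_{ij}(y'))|\le31K\delta.$$

For small $c$, this implies $|F_{ij}(y)|\ge1/2$. The phases of the $F_{ij}$ therefore define a smooth map $\tilde g_i:U_i'\to\mathbb T^d$ with

$$\|D\tilde g_i\|=O(\sqrt d\,K),\qquad\operatorname{dist}(\tilde g_i(y),g_i(y'))=O(\sqrt d\,K\delta).$$

Each coordinate of $p_A(\tilde g_i(y))-y$ is consequently within $1/4+O(c)\le1/3$ of zero. This residual has a unique lift $u_i(y)\in[-1/3,1/3]^r$, which is smooth and satisfies $\|Du_i\|\le1+\|A\|\|D\tilde g_i\|$. Hence

$$s_i=\tilde g_i-A^\dagger u_i$$

is a smooth exact section on $U_i'$, with $\|Ds_i\|\le\chi^{O(1)}K$. This correction is a quantitative form of the lifting step in Theorem 2 of Anonymous (2026).

Finally, smooth a truncated distance function to obtain $\rho_i:\mathbb T^r\to[0,1]$ that equals one on $U_i$, is supported in its $2\delta$-neighborhood, and has gradient $O(1/\delta)$. Since $\sum_k\rho_k\ge1$, the functions $w_i=\rho_i/\sum_k\rho_k$ form a smooth partition of unity with $|\nabla w_i|=O(m/\delta)\le\chi^{O(1)}K$. □

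## B BALANCED GENERATORS OF A FIBER

*Proof of Lemma 5.* Let $t_1,\dots,t_s$ be the last $s$ Smith factors. They include every nonunit factor, so

$$G\cong\prod_{k=1}^s\mathbb Z/t_k\times V/L.$$

Write $\sigma_k$ for the standard generator of the $k$th cyclic factor. Split the indices into $I=\{k:t_k\le T\}$ and $J=\{k:t_k>T\}$. Define a flat torus and a subgroup of it by

$$H=\prod_{k\in J}\mathbb R/t_k\mathbb Z\times V/L,\qquad H_{\mathbb Z}=\prod_{k\in J}\mathbb Z/t_k\mathbb Z\times V/L.$$

We also regard $H_{\mathbb Z}$ as a subgroup of $G$.

Let $\mu_\nu$ list the numbers $t_k$ for $k\in J$, followed by $\lambda_1,\dots,\lambda_n$. There are at most $d$ entries. By Proposition 1, the lattice defining $H$ has a basis $l_\nu$ with $|l_\nu|\le d\mu_\nu$. With $x_\nu=\max\{1,\mu_\nu/T\}$, the hypothesis $N_A(T)\le T^s$ reads

$$\prod_\nu x_\nu\le\prod_{k\in I}\frac T{t_k}. \tag{15}$$

*A dense cyclic subgroup.* By the prime number theorem, there is an absolute $C_0\ge2$ such that $[x/2,x]$ contains at least $d$ primes whenever $x\ge C_0d^2$. Set $q_\nu=1$ if $x_\nu<C_0d^2$. For the remaining indices, choose distinct primes $q_\nu\in[x_\nu/2,x_\nu]$. The $q_\nu$ are pairwise coprime and satisfy

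$$q_\nu\le x_\nu\le C_0d^2q_\nu.$$

The elements $l_\nu/q_\nu$ therefore generate a cyclic subgroup $Q\subset H$ of order $\prod_\nu q_\nu$. Rounding coordinates in the basis $l_\nu$ shows that every point of $H$ is within $\sum_\nu|l_\nu|/q_\nu\le C_0d^4T$ of $Q$.

*Mixed-radix coordinates.* By (15), $|Q|\le\prod_{k\in I}\lceil T/t_k\rceil$. Write the integers $0,\dots,|Q|-1$ in the mixed radix with bases $\lceil T/t_k\rceil$. Multiplying a generator of $Q$ by the place values gives elements $h_k\in Q$, for $k\in I$, such that every element of $Q$ equals

$$\sum_{k\in I}b_kh_k,\qquad b_k\in\mathbb Z,\quad0\le b_k<T/t_k. \tag{16}$$

If $I$ is empty, then $Q$ is trivial and the sum is empty.

Lift $h_k$ to the universal cover of $H$, divide by $t_k$, and round the coordinates indexed by $J$ to integers. This produces $y_k\in H_{\mathbb Z}$ with $\operatorname{dist}_H(t_ky_k,h_k)\le t_k\sqrt d$. Define

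$$\gamma_k=\sigma_k+y_k\quad(k\in I),\qquad\gamma_k=\sigma_k\quad(k\in J).$$

*Representing an element.* Given $g\in G$, subtract $\sum_{k\in I}c_k'\gamma_k$, with $0\le c_k'<t_k\le T$, to obtain $g'\in H_{\mathbb Z}$. Approximate $g'$ within $C_0d^4T$ by an element of the form (16). Since $t_k\gamma_k=t_ky_k$ for $k\in I$, the remainder

$$g''=g'-\sum_{k\in I}b_kt_k\gamma_k$$

lies in $H_{\mathbb Z}$. Its distance from zero in $H$ is at most $C_0d^4T+d^{3/2}T$.

A shortest lift of $g''$ has integer coordinates $c_k$ for $k\in J$ and a component $v\in V$, all of size $O(d^4T)$. For $k\in I$, put $c_k=c_k'+b_kt_k\le2T$. Then $g=\sum_kc_k\gamma_k+(v\bmod L)$, as required. □
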